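# The Price of Order in Discrete Key-Value Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse key-value memories are meant to let ordinary gradient descent learn from data in any order, without replay or task boundaries. We determine when this is possible and what it costs. Consider a discrete key-value bottleneck with $C$ codebooks of $K$ keys, trained on $n$ noisy binary examples with plasticity $\tau$, the fraction of its error that training removes from an isolated example. For $\beta$-Hölder label probabilities in dimension $m$ and $K\ge n^{m/(2\beta+m)}$, the smallest excess classification risk that any encoder and keys can guarantee under every order is, up to constants,
$$\min\Big\{1,\; n^{-\beta/(2\beta+m)}+(\tau/C)^{1/3}+\tau n/K\Big\}.$$
The upper bound covers multi-epoch mini-batch training with any smooth convex margin loss. The lower bound covers the squared loss, and label-smoothed cross-entropy trained to convergence. It extends to all normalized nonnegative features: when examples are fitted exactly, order $n^{1+\beta/(2\beta+m)}$ parameters are necessary and sufficient to match the optimal i.i.d. rate in every order. Finally, at fixed plasticity, the infinite-codebook bottleneck with Gaussian projections and lattice keys can be made consistent in every order if and only if the key dimension equals the intrinsic dimension of the data.

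## 1 Introduction

A model trained by gradient descent depends on the order of its data. Presenting classes one after another can destroy what was learned from the first of them. An old proposal is to remove this dependence through the architecture, by giving different inputs mostly different parameters (French, 1991). The difficulty is that shared parameters are also the only source of generalization.

The discrete key-value bottleneck of Träuble et al. (2023) puts this proposal in a particularly clean form. Frozen keys route each input to one value in each of many codebooks, the fetched values are averaged, and only the values are trained. In their experiments, class-incremental training ends at almost the same accuracy as i.i.d. training. The agreement breaks down with too few keys, accuracy improves with more codebooks, and an intermediate key dimension works best. Their generalization bound does not involve the order of training, so it leaves open why order stops mattering and whether this is compatible with optimal accuracy.

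We study the question as a minimax problem. A designer fixes the encoder and the keys, a sample is drawn, and an adversary who sees the sample arranges it. The model is judged by its final test error relative to the Bayes classifier.

**Contributions:** We determine the value of this problem up to constants, jointly in the sample size, the plasticity, the number of codebooks and the number of keys. The main step is a lower bound that holds for every representation of this kind and has an absolute constant. We also find the exact rate for general nonnegative features, and a critical key dimension for Gaussian projections. To our knowledge, these are the first matching bounds on the size a representation must have for gradient training to be statistically optimal in every order.

## 2 Encode, Update in Any Order, Decode

**Step 1: Encoding.** A *$(C,K)$-bottleneck* consists of measurable maps $\kappa_1,\dots,\kappa_C:\mathcal X\to[K]$, where $\kappa_c(x)$ is the key selected in codebook $c$. Every choice of encoder, projections and keys gives such maps, and all such maps arise from some encoder. The output is the average $f(x)=C^{-1}\sum_c v_{c,\kappa_c(x)}$ of the fetched values.

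Equivalently, $f=\langle w,\phi\rangle$, where $w=v/\sqrt C$ and $\phi(x)\in\mathbb R^{CK}$ has entries $C^{-1/2}$ at the selected keys and zero elsewhere. The *overlap* $k(x,x')=\langle\phi(x),\phi(x')\rangle$ is the fraction of keys that two inputs share.

**Step 2: Training under a Schedule.** The sample $(X_i,Y_i)_{i\le n}$ is i.i.d. with $Y_i\in\{\pm1\}$. A *schedule* is a sequence of subsets of $[n]$, the mini-batches, in which every example occurs exactly $T$ times. This includes shuffled training and class-incremental training with $T$ epochs per task. Starting from $w=0$, each mini-batch $b$ performs the gradient step
$$w\leftarrow w-\eta\sum_{i\in b}Y_i\,\psi'\big(Y_if(X_i)\big)\,\phi(X_i),\qquad \eta\in(0,1].$$
The loss $\psi$ is *admissible* if it is convex, $\psi'$ is 1-Lipschitz and $\psi'(0)<0$. Examples are the squared loss $(1-u)^2/2$ and cross-entropy with or without label smoothing. We call
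$$\tau=1-(1-\eta)^T$$
the *plasticity*. Under the squared loss, $T$ consecutive steps on example $i$ amount to
$$f\leftarrow f+\tau e_i\,k(X_i,\cdot),\qquad e_i=Y_i-f(X_i).\tag{1}$$
We call (1) *fitting* example $i$, and $e_i$ its *residual*. Training each example to convergence under label-smoothed cross-entropy gives (1) with $\tau=1$, up to a positive rescaling of $f$.

**Step 3: Decoding.** The prediction is the sign of $f$, with ties broken by a fair coin. For a distribution $P$ with input marginal $\mu$ and $h(x)=\mathbb E[Y\mid X=x]$, the excess risk is
$$\mathcal E(f)=\int|h|\,\big(\mathbf 1\{hf<0\}+\tfrac12\mathbf 1\{f=0\}\big)\,d\mu .$$
Our object of study is the *worst-order risk*
$$W(\phi,P)=\mathbb E\max_{\text{schedules}}\mathcal E(f).$$

## 3 Theoretical Analysis

Let $\mathcal X=[0,1]^m$ with the sup norm, and let $\beta\in(0,1]$. Let $\mathcal P$ be the set of distributions for which $\mu$ has density at most 2 and $|h(x)-h(x')|\le\|x-x'\|^\beta$. The optimal excess risk of unrestricted learners on $\mathcal P$ has order $r_n=n^{-\beta/(2\beta+m)}$.

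Our main result (proof in Appendix A) gives the additional cost of an arbitrary order.

**Theorem 3.1.** *For the squared loss, all $n,C,\eta,T$, and all $K\ge n^{m/(2\beta+m)}$,*
$$\inf_{(C,K)\text{-bottlenecks}}\ \sup_{P\in\mathcal P}\ W(\phi,P)\ \asymp\ \min\Big\{1,\ r_n+\Big(\frac{\tau}{C}\Big)^{1/3}+\frac{\tau n}{K}\Big\},$$
*with constants depending only on $m$ and $\beta$. The upper bound holds for every admissible loss. The lower bound uses only schedules that fit the examples one at a time by (1).*

The last two terms come from a more general statement (proof in Appendix B), which needs no geometry on the input space. Define the *load* at $x$ by
$$L(x)=\tau n\,p(x),\qquad p(x)=\int k(x,x')\,d\mu(x').$$

**Theorem 3.2.** *Let $(\mathcal X,\nu)$ be any probability space, and let $\phi:\mathcal X\to[0,\infty)^N$ be measurable with $\|\phi\|_2=1$. Suppose every nonzero overlap is at least $\omega\ge0$, and put $K=N\sup_{x,j}\phi_j(x)^2$. There are a set $A$ with $\nu(A)\ge1/2$ and a number $\gamma\in(0,1)$ with the following property. If $\mu=\nu(\cdot\mid A)$ and $Y$ is independent of $X$ with mean $\gamma$, then fitting by (1) in the worst order has*
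$$W(\phi,P)\ \ge\ c\,\min\big\{1,\ (\tau\omega)^{1/3}+\tau n/K\big\},$$
*where $c>0$ is an absolute constant. If the load under $\nu$ satisfies $\operatorname{ess\,sup}L\le\Lambda\operatorname{ess\,inf}L$, one can take $A=\mathcal X$, with $c$ depending only on $\Lambda$.*

For a bottleneck, $\omega=1/C$ and the two meanings of $K$ agree. The last sentence applies whenever the keys within each codebook are used equally often up to a factor $\Lambda$, even if they were fitted to the true input distribution.

The cube-root term is the cost of pooling with equal weights. Unequal weights remove it, but the memory term remains (proof in Appendix C).

**Corollary 3.3.** *Suppose the examples are fitted one at a time with $\tau=1$. Over all unit-norm feature maps $\phi:[0,1]^m\to[0,\infty)^N$,*
$$\inf_\phi\sup_{P\in\mathcal P}W(\phi,P)\asymp\min\{1,\ r_n+n/N\}.$$

We finally turn to random projections. Fix a bi-Lipschitz encoder $z:[0,1]^m\to\mathbb R^{m_z}$. Let each codebook apply an independent $d\times m_z$ standard Gaussian matrix to $z(x)$ and select the nearest point of an independent, uniformly shifted lattice $b\,\mathbb Z^d$. As $C\to\infty$, the overlap converges to
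$$k_b(x,x')=q\big(\|z(x)-z(x')\|_2/b\big)^d,\qquad q(u)=\mathbb E\,(1-u|g|)_+,\quad g\sim\mathcal N(0,1).$$
Training depends on $\phi$ only through the overlap, so $W(k_b,P)$ is well defined. The following is proved in Appendix D.

**Theorem 3.4.** *Take the squared loss, $T=1$ and a fixed $\tau\in(0,1]$. If $d=m$, then*
$$\inf_{b>0}\sup_{P\in\mathcal P}W(k_b,P)=O\big((\log n)^{-1/3}\big).$$
*If $d\ne m$, the left side is bounded away from zero as $n\to\infty$.*

**Implications for Empirical Results:** In the range of Theorem 3.1, an arbitrary order costs nothing in rate exactly when
$$C\gtrsim\tau\,r_n^{-3}\qquad\text{and}\qquad K\gtrsim\tau n/r_n .$$
A model can therefore fit each example completely, generalize optimally and tolerate every order. However, keys and codebooks cannot substitute for one another. At fixed plasticity, a fixed number of codebooks leaves an error floor however many keys there are. Each codebook must also have many more keys than there are examples. Smaller memories can be robust only through a proportionally smaller plasticity.

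## 4 Related Work

Sparse codes have long been used to limit interference (Albus, 1975; Kanerva, 1988; French, 1991). The tension between separation and generalization motivates complementary learning systems (McClelland et al., 1995). Recent models include the bottleneck studied here, the sparse distributed memory of Bricken et al. (2023) and sparse memory finetuning (Lin et al., 2025). Kaplan et al. (2026) relate forgetting to accumulated overlap and the learning rate, the two ingredients of our load.

The closest guarantee for a sparse architecture is that of Shen et al. (2021). They analyze an associative learning rule under a separation condition, and give instances on which perceptron updates forget. Rules that accumulate sufficient statistics are order-independent by construction (Zhuang et al., 2022). We keep error-driven gradient training, allow noisy labels and optimize over the representation.

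Evron et al. (2022, 2023) analyze sequential fitting as a sequence of projections, for jointly realizable or separable tasks with given features. Lower bounds for fixed-order SGD (Safran and Shamir, 2020) construct an unfavorable objective, whereas ours must defeat the designer's best representation. The memory bounds of Chen et al. (2022) are information-theoretic. Ours concern the training dynamics and hold on problems that a single counter would solve.

Our constructions combine a nearly private component with a weak shared one, as do the spiky-smooth kernels of Haas et al. (2023). The collision probability $q$ is from Datar et al. (2004). For kernel smoothing with weights $\|x-x'\|^{-d}$, consistency at $d=m$ is due to Devroye et al. (1998), and Barzilai et al. (2025) analyze the failure at $d\neq m$. Wang and Scott (2022) connect this kernel to random partitions. Theorem 3.4 builds on these ideas. Its new content concerns gradient training in every order and at every lattice spacing, including spacings at which the model is far from a kernel smoother.

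The lower bound borrows the equilibrium measure from potential theory and the counting argument behind the friendship paradox (Feld, 1991).

## 5 Examples

This section gives intuition and is not used in the proofs.

### 5.1 A Simple Learning Setting Motivating the Exponent

Suppose $n_0$ examples with label mean $\gamma>0$ share one key with a test input, all other keys are private, and $\tau=1$. The test output then follows $u\leftarrow u+(Y_i-u)/C$. Averaging out the label noise requires $n_0\gtrsim\gamma^{-2}$. In random order, $C\gtrsim\gamma^{-2}$ codebooks are then enough.

If all positive examples come first, a second-order expansion gives
$$u\approx\frac{n_0}{C}\Big(\gamma-\frac{n_0}{4C}\Big).$$
The sign is now correct only if $n_0\lesssim\gamma C$, which forces $C\gtrsim\gamma^{-3}$. Theorem 3.2 says that no pattern of overlaps, however uneven, avoids this conflict.

### 5.2 Ablation and Sensitivity Analysis

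**Number of Key-Value Pairs.** Träuble et al. use $n=50{,}000$, $C=256$, batch size 256, learning rate 0.3 and $T=2000$. If the loss is averaged over the batch, this gives $\tau\approx0.009$. Then $\tau n/K\approx0.1$ at their default $K=4096$. At $K=256$, where they first see a gap between the two orders, $\tau n/K\approx1.8$. Their task has ten classes, so this compares orders of magnitude only.

**Number of Codebooks.** More codebooks allow smaller nonzero overlaps. A test input can then draw on more examples at the same load.

**Dimension of Key Codes.** The overlap $k_b$ decays like $\|x-x'\|^{-d}$. At low load, distant examples dominate when $d<m$, and a few nearest examples dominate when $d>m$. This is one mechanism for an intermediate optimum.

## 6 Limitations and Extensions

**Loss and Labels.** We treat binary labels and frozen features. For cross-entropy stopped before convergence, we prove only the upper bound.

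**Choice of Keys.** The optimal bottleneck in Theorem 3.1 uses a designed encoder. Theorem 3.4 replaces learned keys by a lattice and takes infinitely many codebooks.

**The Adversary.** The hard distribution is chosen after the keys are frozen. Whether the restriction to $A$ in Theorem 3.2 can be dropped for arbitrarily uneven loads remains open. The hard orders have at most four blocks, but they are not always purely class-incremental.

## 7 Conclusion

A key-value bottleneck can make plain gradient descent statistically optimal under every ordering of its data. Excess risk $\epsilon$ at plasticity $\tau$ requires order $\tau/\epsilon^3$ codebooks and order $\tau n/\epsilon$ keys per codebook. Beyond the usual requirements of nonparametric estimation, these amounts also suffice.

## A Proof of Theorem 3.1

Throughout the appendices, $X_0\sim\mu$ is an independent test input. We write $a_{ij}=\tau k(X_i,X_j)$ for $i\neq j$, and $a_{ii}=0$.

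### A.1 Preliminaries

If $h(x)f(x)\le0$, then $|h(x)|\le|cf(x)-h(x)|$ for every $c>0$. We may therefore bound the excess risk by comparing any pointwise positive rescaling of $f$ with $h$. For $H(x)=\sum_iY_ik(x,X_i)$ and $P\in\mathcal P$, bounding bias and standard deviation gives
$$\mathbb E\Big|\frac{H(x)}{np(x)}-h(x)\Big|\le\frac1{p(x)}\Big[\int k(x,x')\|x-x'\|^\beta d\mu(x')+\Big(\frac1n\int k(x,x')^2d\mu(x')\Big)^{1/2}\Big].\tag{2}$$

For features as in Theorem 3.2, let $\bar\phi_j=\int\phi_j\,d\mu$ and discard the coordinates with $\bar\phi_j=0$. By Cauchy–Schwarz, $1=(\sum_j\phi_j^2)^2\le p\sum_j\phi_j^3/\bar\phi_j$ almost everywhere. Integrating $1/p$ gives
$$\int p^{-1}\,d\mu\le K.\tag{3}$$

**Lemma A.1.** *Let $\psi$ be admissible and put $d_i=\sum_{j\in[n]}a_{ij}$. Let $V\subset[n]$ have zero overlap with its complement, and suppose $d_i\le1/2$ on $V$. There is $\alpha>0$, depending only on $\psi,\eta,T$, such that every schedule ends at $f=\sum_i\alpha_iY_ik(X_i,\cdot)$ with $|\alpha_i-\alpha|\le2\alpha d_i$ for all $i\in V$.*

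*Proof.* Let $u_0=0$ and $u_{t+1}=u_t-\eta\psi'(u_t)$. This update map is nondecreasing and $u_1>0$, so $(u_t)$ is nondecreasing. Put $\alpha=u_T$.

Let $\bar\alpha$ be the maximum of $|\alpha_j|$ over $j\in V$ and all times. A visit to $i\in V$ performs $\alpha_i\leftarrow\alpha_i-\eta\psi'(\alpha_i+\zeta)$, where the contribution $\zeta$ of the other examples satisfies $|\zeta|\le\bar\alpha d_i/\tau$.

Let $\Delta_t$ be $\alpha_i-u_t$ after $t$ visits to $i$. Then $\Delta_{t+1}=(1-\eta c)\Delta_t-\eta c\zeta$ for some $c\in[0,1]$. By induction,
$$|\Delta_t|\le\big(1-(1-\eta)^t\big)\,\bar\alpha d_i/\tau\le\bar\alpha d_i .$$
Hence $\bar\alpha\le\alpha+\bar\alpha/2$, so $\bar\alpha\le2\alpha$. ∎

### A.2 Upper bound

Take integers $G\ge1$ and $1\le B\le C$ with $G^mB\le K$. Divide $[0,1]^m$ into $G^m$ equal cubes and put $n_0=n/G^m$. The key $\kappa_c(x)$ records the cube of $x$ and the $c$-th base-$B$ digit of the fractional part of $Gx_1$. If $B=1$, it records only the cube.

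Under the uniform distribution on a cube, these digits are independent and uniform. Since the density is at most 2 and $B\le C$,
$$L(x)\le\bar L:=\frac{2\tau n_0}{B},\qquad n\int k(x,x')^2d\mu(x')\le2n_0\Big(\frac1{B^2}+\frac1{BC}\Big)\le\frac{4n_0}{B^2}.$$
We claim that
$$W\le G^{-\beta}+2n_0^{-1/2}+10\bar L.\tag{4}$$

We may assume $\bar L\le1/4$. Fix $x$ and let $V$ be the set of examples in its cube. Given $X_i$, the sum $d_i$ has mean at most $\bar L$ and variance at most $\bar L^2/n_0$. Also $\mathbb E|V|\le2n_0$. By Chebyshev's inequality and a union bound, the hypothesis of Lemma A.1 fails with probability at most $32\bar L^2\le8\bar L$.

When it holds, every schedule satisfies
$$|f(x)/\alpha-H(x)|\le2\sum_ik(x,X_i)\,d_i.$$
The right side has mean at most $2\bar L\,np(x)$. Divide by $np(x)$, apply (2), and integrate over $x$ using (3) with $G^mB$ keys. This proves (4).

Now let $R=r_n+(\tau/C)^{1/3}+\tau n/K$, and choose
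$$G=\big\lfloor\min(nR^2,K)^{1/m}\big\rfloor,\qquad B=\min\big(C,\lfloor K/G^m\rfloor\big).$$
Both $nR^2$ and $K$ are at least $n^{m/(2\beta+m)}$, so $G^{-\beta}\le2r_n$. Moreover $R^{-2}\le n_0\le2^m\max(R^{-2},n/K)$. Thus
$$\frac{\tau n_0}B\le\frac{\tau n_0}C+\frac{2\tau n}K\le(2^m+2)R,$$
and (4) gives $W\lesssim R$. Trivially $W\le1$.

### A.3 Lower bound

The term $r_n$ is the classical lower bound for arbitrary learners (Yang, 1999). It follows from Assouad's lemma with uniform $\mu$, $G=\lceil n^{1/(2\beta+m)}\rceil$, and $h=\pm c\operatorname{dist}(x,\partial\,\text{cube})^\beta$ on each cube for a small constant $c$.

For the other two terms, apply Theorem 3.2 with uniform $\nu$ and $\omega=1/C$. The resulting distribution has density at most 2 and constant $h$, so it belongs to $\mathcal P$. The maximum of the two lower bounds is at least half their sum. ∎

## B Proof of Theorem 3.2

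We first reduce to two regimes. In one, the last class overwrites the first. In the other, the load is bounded, and we show that either label noise or recency outweighs the signal.

Apart from Lemma B.1(i), the lemmas below use only that $\phi$ is a unit vector in a Hilbert space and that $k\ge0$.

### B.1 Two regimes

Let $M=10^4$. Call $\mu$ *saturated* if some vector $u$ satisfies $\langle u,\phi\rangle\ge1$ $\mu$-a.e. and $\|u\|^2\le\tau n/M$.

**Lemma B.1.**

*(i) There is $A$ with $\nu(A)\ge1/2$ such that $\mu=\nu(\cdot\mid A)$ is saturated or has $L\le2M$ a.e.*

*(ii) If $\operatorname{ess\,sup}L\le\Lambda\operatorname{ess\,inf}L$ under $\mu$, then $\mu$ is saturated or $L\le\Lambda^2M$ a.e.*

*Proof.* (i) Over measurable $\rho:\mathcal X\to[0,1]$, minimize
$$\frac{\tau n}2\Big\|\int\rho\phi\,d\nu\Big\|^2-M\int\rho\,d\nu.$$
The minimum is attained by weak-∗ compactness. Put $u=(\tau n/M)\int\rho\phi\,d\nu$. The optimality conditions say that $\langle u,\phi\rangle\le1$ a.e. on $\{\rho>0\}$ and $\langle u,\phi\rangle\ge1$ a.e. on $\{\rho<1\}$. The first condition gives
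$$\|u\|^2=\frac{\tau n}M\int\rho\,\langle u,\phi\rangle\,d\nu\le\frac{\tau n}M.$$
If $\nu(\rho<1)\ge1/2$, take $A=\{\rho<1\}$, and $\mu$ is saturated. Otherwise take $A=\{\rho=1\}$. Since $k\ge0$, we then have $L\le2M\langle u,\phi\rangle\le2M$ a.e. on $A$.

(ii) Let $L_*=\operatorname{ess\,inf}L$. If $L_*\ge\Lambda M$, then $u=(\tau n/L_*)\int\phi\,d\mu$ has $\langle u,\phi\rangle=L/L_*\ge1$ and $\|u\|^2\le\tau n\Lambda/L_*\le\tau n/M$. Otherwise $L\le\Lambda^2M$. ∎

### B.2 The saturated regime

**Lemma B.2.** *Suppose a set of examples has a common label $y$, and all their current residuals satisfy $ye_i\ge0$. Fit them one at a time, always choosing a remaining example with the smallest $|e_i|$. When $i$ is fitted, $ye_i$ lies between zero and its initial value. In particular, $yf$ is pointwise nondecreasing.*

*Proof.* Fitting $i$ changes $ye_j$, for each remaining $j$, to $ye_j-a_{ij}\,ye_i$. This lies in $[0,ye_j]$ because $0\le a_{ij}\le1$ and $0\le ye_i\le ye_j$. ∎

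**Lemma B.3.** *If $\mu$ is saturated and $Y$ is independent of $X$ with mean $1/2$, then $W\ge1/4$.*

*Proof.* Fit the positive examples and then the negative ones, each class in the order of Lemma B.2. The lemma applies to the second class because $f\ge0$ after the first. Let $w_+$ and $w$ be the weights after the two phases, and let $S_+$ and $S_-$ be the sums of $\tau|e_i|$ over them. Put $U=\|u\|$.

One fit increases the squared norm of the weights by $2\tau e_i(Y_i-e_i)+\tau^2e_i^2\le2\tau|e_i|$. Residuals have a constant sign within each phase, so
$$S_+\le\langle u,w_+\rangle,\qquad S_-\le\langle u,w_+-w\rangle.$$
First, $\|w_+\|^2\le2S_+\le2U\|w_+\|$ gives $\|w_+\|\le2U$. Next,
$$\|w\|^2\le4U^2+2S_-\le8U^2+2U\|w\|$$
gives $\|w\|\le4U\le4\sqrt{n/M}$. Hence $S_-\le6U^2\le6\tau n/M$.

During the second phase $f$ only decreases. The final $f$ therefore satisfies $(1+f(X_i))_+\le|e_i|$ for every negative example, where $e_i$ is its residual when fitted. So the sample mean of $\mathbf 1\{Y=-1\}(1+f(X))_+$ is at most $S_-/(\tau n)\le6/M$.

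For a 1-Lipschitz loss and unit features, the expected supremum over $\|w\|\le R$ of population mean minus sample mean is at most $2R/\sqrt n$. This is the standard symmetrization and contraction bound (see Bartlett and Mendelson, 2002). Since $\Pr(Y=-1)=1/4$,
$$\Pr\big(f(X_0)\ge0\big)\le4\big(6/M+8/\sqrt M\big)<1/2.$$
As $h=1/2$, the excess risk is at least $1/4$. ∎

### B.3 An adversarial order for bounded load

Assume now that $L\le M'$ a.e., where $M'\ge1$. Set $\lambda=1/17$ and $\varepsilon=\lambda/(400M')$. Put each example into a pool $J$ independently with probability $\varepsilon$, and let
$$I=\Big\{i\in J:\ \sum_{j\in J}a_{ij}\le\lambda\Big\}.$$
Define
$$\ell=\sum_{i\in J}a_{0i},\qquad\sigma^2=\sum_{i\in I}a_{0i}^2,\qquad D=\sum_{i,j\in I}a_{0i}a_{ij},\qquad Q=\frac{\max(\sigma,D)}{\ell},$$
with $Q=1$ if $\ell=0$. At the test input, $\ell$ measures signal, $\sigma$ measures label noise, and $D$ measures sensitivity to order.

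**Lemma B.4.** *Let $t\in(0,1]$, and let $Y$ be independent of $X$ with mean $\gamma=2^{-11}\varepsilon t$. Then $W\ge2^{-18}\varepsilon\,t\Pr(Q\ge t)$.*

*Proof.* Mark each member of $J$ independently with probability $\theta=2^{-11}t$. Give marked examples the label $+1$, and give all other examples independent fair labels. This generates the required distribution. Draw a fair sign $s$ and fit four blocks:

1. the unmarked examples outside $I$, by index;
2. the marked examples, in the order that Lemma B.2 gives when started from $f=0$;
3. the unmarked members of $I$ with label $s$, by index;
4. the unmarked members of $I$ with label $-s$, by index.

This order does not depend on $X_0$, so $W\ge\frac\gamma2\Pr(f(X_0)\le0)$.

For a fixed order, (1) is linear in the labels. Hence $f(X_0)=Z_0+S+Z$. The three terms are the outputs of runs in this same order that keep the labels of block 1, of block 2, and of blocks 3–4 respectively, with all other labels set to zero.

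Flipping the labels of block 1 negates only $Z_0$. Flipping $s$ together with the labels of blocks 3–4 negates only $Z$. Both operations preserve the order and the joint law. Therefore
$$\Pr\big(f(X_0)\le0\big)\ge\tfrac14\Pr\big(|Z|\ge|S|\big).\tag{5}$$
From now on, condition on $J$ and all inputs, including $X_0$.

*The term $S$.* In its run, block 1 does nothing and marked examples have residuals in $[0,1]$. An unmarked $i\in I$ has
$$|e_i|\le\sum_{j\text{ marked}}a_{ij}+\sum_{j\in I\text{ unmarked}}a_{ij}|e_j|.$$
Thus $\bar e=\max_{i\in I}\mathbb E[\,|e_i|\mathbf 1\{i\text{ unmarked}\}]$ satisfies $\bar e\le\theta\lambda+\lambda\bar e$, so $\bar e\le\theta$. Since $S=\sum_ia_{0i}e_i$,
$$\mathbb E|S|\le2\theta\ell.\tag{6}$$

*The term $Z$.* For $i\in I$, let $y_i=Y_i$ if $i$ is unmarked and $y_i=0$ otherwise. Write $j\prec i$ if both lie in blocks 3–4 and $j$ is earlier. In the run defining $Z$, blocks 1–2 do nothing, and in blocks 3–4 we have $e_i=y_i-\sum_{j\prec i}a_{ij}e_j$. Hence $|e_i|\le1/(1-\lambda)$ and $|e_i-y_i|\le\lambda/(1-\lambda)=1/16$. It follows that
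$$Z=\sum_{i\in I}a_{0i}y_i-\sum_{j\prec i}a_{0i}a_{ij}y_j+\mathrm{err},\qquad|\mathrm{err}|\le D/16.\tag{7}$$

Compare the two values of $s$ for the same labels. Pairs with equal labels keep their relative order, so
$$Z|_{s=-1}-Z|_{s=+1}\ge D'-D/8,\qquad D'=\sum_{i,j\in I}a_{0i}a_{ij}\mathbf 1\{y_iy_j=-1\}.$$
We have $0\le D'\le D$ and $\mathbb ED'=(1-\theta)^2D/2\ge7D/16$. Thus $\Pr(D'\ge D/4)\ge1/4$. On that event, at least one value of $s$ gives $|Z|\ge D/16$. Hence $\Pr(|Z|\ge D/16)\ge1/8$.

The first sum in (7) has second moment $(1-\theta)\sigma^2$ and fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality, its absolute value is at least $\sigma/2$ with probability at least $(3/4-\theta)^2/3\ge1/8$. If $\sigma\ge4D$, this event implies $|Z|\ge\sigma/2-17D/16\ge\sigma/64$. If $\sigma<4D$, we use the previous paragraph. In both cases,
$$\Pr\big(|Z|\ge\max(\sigma,D)/64\big)\ge1/8.\tag{8}$$

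By (6), $\Pr(|S|>t\ell/64)\le1/16$. If $Q\ge t$, then (8) gives $\Pr(|Z|\ge|S|)\ge1/16$. Averaging over the conditioning and applying (5) yields $W\ge(\gamma/128)\Pr(Q\ge t)$. ∎

### B.4 Noise and order sensitivity cannot both be small

**Lemma B.5.** *With probability at least $0.97$, both $Q\ge\ell/800$ and $Q^3\ge\tau\omega/1600$ hold.*

*Proof.* We use the convention $0/0=0$. Each of the following three events fails with probability at most $0.01$.

*(a) $\ell\le\lambda/2$.* This follows from $\mathbb E\ell\le\varepsilon M'$ and Markov's inequality.

*(b) Heavy examples contribute at most half of $\ell$*, where $i\in J$ is called heavy if $\sum_{j\in J}a_{ij}>\lambda/2$. With $\ell_{-j}=\sum_{i\in J\setminus\{j\}}a_{0i}$, the share of the heavy examples is at most
$$\frac2\lambda\sum_{j=1}^n\ \sum_{i\in J\setminus\{j\}}\frac{a_{0i}}{\ell_{-j}}\,a_{ij}\mathbf 1\{j\in J\}.$$
The weights $a_{0i}/\ell_{-j}$ sum to at most one. They do not depend on $X_j$ or on whether $j\in J$. Averaging $a_{ij}\mathbf 1\{j\in J\}$ over these two variables gives at most $\varepsilon M'/n$. The expected share is therefore at most $2\varepsilon M'/\lambda=1/200$, and Markov's inequality applies.

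*(c) $F_0\le100$*, with $F_0$ defined as follows. Let $I^+$ consist of the $i\in J\cup\{0\}$ with $\sum_{j\in J\cup\{0\}}a_{ij}\le\lambda$, and put
$$d_i^+=\sum_{j\in I^+}a_{ij},\qquad F_i=\mathbf 1\{i\in I^+\}\sum_{j\in I^+}\frac{a_{ij}}{d_j^+}.$$
Symmetry of $a_{ij}$ gives $\sum_iF_i\le|J|+1$. Given $J$, the variables $F_i$ for $i\in J\cup\{0\}$ are exchangeable. So $\mathbb EF_0\le1$, and Markov's inequality applies again.

Suppose (a)–(c) hold. Then $I^+$ contains $0$ and all non-heavy members of $J$, and $I^+\setminus\{0\}\subset I$. Hence $\sum_{i\in I}a_{0i}\ge d_0^+\ge\ell/2$. By Cauchy–Schwarz and $\sigma\le\ell\le1$,
$$\frac{\ell^2}4\le(d_0^+)^2\le F_0\sum_{j\in I^+}a_{0j}d_j^+\le100\,(D+\sigma^2)\le200\max(\sigma,D).$$
This gives $Q\ge\ell/800$.

Every nonzero $a_{0i}$ is at least $\tau\omega$, so $\sigma^2\ge\tau\omega\ell/2$. For $\ell>0$ this gives $Q^2\ge\tau\omega/(2\ell)$. Multiplying the two bounds eliminates $\ell$ and gives $Q^3\ge\tau\omega/1600$. The case $\ell=0$ is trivial. ∎

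### B.5 Completing the proof

By Lemmas B.1 and B.3, we may assume $L\le M'$, with $M'=2M$ or $M'=\Lambda^2M$. Lemmas B.4 and B.5 with $t=(\tau\omega/1600)^{1/3}$ give $W\gtrsim(\tau\omega)^{1/3}$ for one value of $\gamma$. This step is not needed if $\omega=0$.

For the memory term, put $\chi=\min(1,\tau n/K)$ and $t=\varepsilon\chi/16$.

*Case 1: $\Pr(\ell\ge t)\ge1/16$.* Lemma B.5 gives $\Pr(Q\ge t/800)\ge1/32$. Lemma B.4 then gives $W\gtrsim\chi$.

*Case 2: $\Pr(\ell\ge t)<1/16$.* By (3) and Markov's inequality, $\mu(L\ge\chi/2)\ge1/2$. By Markov's inequality again, there is a set of inputs $x$ of measure at least $1/4$ on which
$$L(x)\ge\chi/2\qquad\text{and}\qquad\Pr(\ell<t\mid X_0=x)\ge3/4.$$
Condition on $X_0=x$ in this set. Then $\ell$ is a sum of independent variables $\xi_i=a_{0i}\mathbf 1\{i\in J\}\in[0,1]$, and $\mathbb E\ell=\varepsilon L(x)\ge8t$.

Let $u$ be the mean of $\sum_i\xi_i\mathbf 1\{\xi_i\le t\}$. The variance of this sum is at most $tu$. If $u\ge4t$, Chebyshev's inequality would give $\Pr(\ell<t)\le tu/(u-t)^2\le4/9$, a contradiction. Hence
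$$\sum_i\Pr(\xi_i>t)\ge\mathbb E\ell-u\ge4t.$$

The events $\{\xi_i>t,\ \ell-\xi_i<t,\ i\in I\}$ are disjoint, and each implies $Q\ge\xi_i/\ell\ge1/2$. Given $X_i$ and $i\in J$, the second condition fails with probability at most $1/4$. The third fails with probability at most $\varepsilon M'/\lambda\le1/4$. The union of the events therefore has probability at least $2t$.

Integrating over $x$ gives $\Pr(Q\ge1/2)\ge t/2$. Lemma B.4 at level $1/2$ now gives $W\gtrsim\chi$.

Taking whichever value of $\gamma$ gives the larger bound proves the theorem. ∎

## C Proof of Corollary 3.3

The lower bound follows from the statistical bound in Appendix A.3 and from Theorem 3.2, since $K\le N$.

For the upper bound we may assume $N\ge4n$. Let $G=\lfloor n^{1/(2\beta+m)}\rfloor$. Split each of the $G^m$ cubes into $\lfloor N/G^m\rfloor-1$ cells of equal volume. Each cell has $\mu$-measure at most $4/N$. Let $\phi(x)$ have weight $N^{-1/2}$ on the cube of $x$ and weight $(1-1/N)^{1/2}$ on its cell. This uses at most $N$ features.

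For each cell, let $u$ be the sum of the residuals fitted in it so far. Fitting example $i$ resets the $u$ of its cell to $Y_i-N^{-1}\sum u'$, where the sum runs over the other cells of the cube. At most $n$ cells are occupied, so induction gives $|u|\le2$ throughout. In every order, each occupied cell therefore ends within $2n/N$ of its last label.

Fix $x$, and let $\Gamma$ be its cube and $V$ the set of examples in $\Gamma$. The cell of $x$ is empty except with probability $4n/N$. When it is empty, $Nf(x)$ is the sum of the $u$'s in $\Gamma$, so
$$\Big|Nf(x)-\sum_{i\in V}Y_i\Big|\le\frac{2n}N|V|+\#\{i\in V:\ i\text{ shares its cell with another example}\}.$$
The right side has mean at most $(6n/N)\,n\mu(\Gamma)$. Dividing by $n\mu(\Gamma)$ and integrating over $x$ gives
$$W\le G^{-\beta}+\sum_\Gamma\sqrt{\mu(\Gamma)/n}+\frac{10n}N\le G^{-\beta}+\sqrt{G^m/n}+\frac{10n}N\lesssim r_n+\frac nN.\qquad∎$$

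## D When Do Random Down-Projections Suffice?

We prove Theorem 3.4. Constants may depend on $m,d,\beta,\tau$ and $z$, but not on $n$ or $b$. Since $q(u)\asymp\min(1,1/u)$,
$$k_b(x,x')\asymp\min\big(1,\ b/\|x-x'\|\big)^d.\tag{9}$$
Only this estimate is used. For $b>1$ it holds with $b$ replaced by 1, so we assume $b\le1$.

Suppose $\bar L=\sup L\le1/2$. With $T=1$, we have $f(X_0)=\sum_ia_{0i}e_i$ and $e_i=Y_i-\sum_ja_{ij}e_j$, where $j$ runs over earlier mini-batches. Unrolling this recursion bounds $|f(X_0)-\tau H(X_0)|$, for every schedule, by the sum of $a_{0i_1}a_{i_1i_2}\cdots a_{i_{l-1}i_l}$ over all $l\ge2$ and all distinct $i_1,\dots,i_l$. Integrating each path from its last index backwards gives
$$\mathbb E\max_{\text{schedules}}\Big|\frac{f(x)}{L(x)}-\frac{H(x)}{np(x)}\Big|\le\sum_{l\ge2}\bar L^{\,l-1}\le2\bar L.\tag{10}$$

**The case $d=m$.** Choose $b^m=n^{-1}(\log n)^{-4/3}$. For $P\in\mathcal P$, estimate (9) gives $\bar L\lesssim nb^m\log n=(\log n)^{-1/3}$. It also shows that both integrals in (2) are $O(b^m)$.

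Let $\Gamma_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. By (9) and summation of a geometric series,
$$p(x)\gtrsim b^m\sum_{j:\ b\le2^{-j}\le1}2^{jm}\mu(\Gamma_j(x)).$$
There are order $\log n$ summands, and the reciprocal of each has $\mu$-integral at most one. Jensen's inequality gives $\int p^{-1}d\mu\lesssim1/(b^m\log n)$. By (2) and (10),
$$W\lesssim\frac{b^m+\sqrt{b^m/n}}{b^m\log n}+\bar L\lesssim(\log n)^{-1/3}.$$

For $d\ne m$, take $\mu$ uniform. Balls of radius $r\le1$ have measure of order $r^m$, so by (9) all loads agree up to a constant factor. By Lemmas B.1(ii) and B.3, we may assume $L\le M'$ for a constant $M'$. We use the pool of Appendix B.3.

**The case $d>m$.** Let $r=n^{-1/m}/2$. Since $nb^m\lesssim L\le M'$, we have $b\lesssim r$. A pool example within distance $r$ of $X_0$ then has $a_{0i}\gtrsim(b/r)^d$. The pool examples farther away contribute to $\ell$ an expected total of order at most $nb^dr^{m-d}\asymp(b/r)^d$.

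The event that $i\in J$ and $\|X_i-X_0\|\le r$ has probability at least $\varepsilon2^{-m}/n$. Condition on it and on $X_0,X_i$. Then $i\notin I$ with probability at most $1/400$. Another pool example lies within distance $r$ of $X_0$ with probability at most $\varepsilon$. The farther examples contribute more than a large constant times $(b/r)^d$ with probability at most $1/4$.

If none of these failures occurs, then $Q\gtrsim1$. The resulting events are disjoint for different $i$, so $Q\gtrsim1$ with probability at least $\varepsilon2^{-m-1}$. Lemma B.4 gives $W\gtrsim1$.

**The case $d<m$.** Here $k_b\gtrsim b^d$ everywhere and $p\asymp b^d$. Let $L_0\le1/2$ be a small constant, chosen below.

Suppose $\bar L\ge L_0$. For large $n$, we have $|J|\ge\varepsilon n/2$ with probability at least $1/2$, and then $\ell\gtrsim nb^d\gtrsim L_0$. Lemmas B.5 and B.4 give $W\gtrsim L_0$.

Suppose instead that $\bar L<L_0$. Take $h(x)=\|x\|-2r$, where $r$ is now a small constant. Since $k_b\gtrsim p$ and $h\ge-2r$, we can fix $r$ and $c_0>0$ so that
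$$\int k_b(x,x')\,h(x')\,dx'\ge c_0\,p(x)\qquad\text{for all }x\text{ and }b.$$
The variable $H(x)/(np(x))$ is an average of $n$ i.i.d. terms with mean at least $c_0$. By (9), each term is $O(\|x-X_i\|^{-d})$. Because $d<m$, the terms have a moment of some order greater than one that is bounded uniformly in $x$ and $b$. The law of large numbers therefore holds uniformly in $x$ and $b$.

Take $L_0\le c_0/16$. By (10) and Markov's inequality, $\Pr(f(x)>0)\ge1/2$ for every $x$ once $n$ is large. But $h\le-r$ on $[0,r]^m$, so $W\ge r^{m+1}/2$. ∎
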